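\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\T}{{\mathtt T}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On attaining second-order optimality conditions\\ on the whole critical cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Behling, Haeser, Ramos and Viana suggested that no reasonable iterative algorithm guarantees, at its limit points, the classical second-order condition on the whole critical cone. In this paper we show that the projected stochastic gradient method does so with probability one, for suitable step sizes. We assume a compact feasible set, the Mangasarian-Fromovitz Constraint Qualification at all of its points, and bounded centered noise that excites every direction. With steps $(\log\log\log k)/k$, any accumulation point satisfying a local Polyak-\L ojasiewicz inequality is the limit of the sequence and a local minimizer. This covers every quadratic program on a polytope. With steps $c/k$, the same holds when $c$ exceeds the modulus of the inequality, and this threshold cannot be lowered. For analytic data and steps $(\log k)^{-\beta}$, $1<\beta<2$, all accumulation points are local minimizers, with no such inequality. We do not assume strict complementarity, unique multipliers or isolated stationary points. In contrast, for nonincreasing, non-summable steps with a summable power, the method can converge to a point violating the condition on a polynomial problem with box constraints.
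\end{abstract}

\noindent {\bf Keywords:} Nonlinear optimization, Second-order optimality conditions, Critical cone, Stochastic gradient method, Quadratic programming.

\noindent {\bf AMS Classification:} 90C46, 90C30, 62L20

\section{Introduction}

This paper asks which second-order necessary conditions can be guaranteed at the limit points of a simple algorithm. We study the problem
\begin{equation}\label{problem}
\begin{array}{ll}
\mbox{minimize} & f(x),\\
\mbox{subject to} & h_i(x)=0,\quad i=1,\dots,m,\\
& g_j(x)\le0,\quad j=1,\dots,p,
\end{array}
\end{equation}
with data of class $C^2$ on $\R^n$ and feasible set $\Omega$.

The classical second-order condition concerns a cone of critical directions, and it allows the Lagrange multiplier to depend on the direction. The convergence theory of second-order methods uses a weak version, with a subspace and a single multiplier. Behling, Haeser, Ramos and Viana \cite{bhrv} give three reasons. The classical condition involves all the multipliers, testing the sign of a quadratic form on a cone is NP-hard \cite{mk}, and barrier methods can converge to points that violate it, even on a quadratic program with bounds \cite{gt}. They conclude that a reasonable iterative algorithm attaining the classical condition probably does not exist.

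Later results point the same way. Projected gradient descent from a random starting point can converge to a strict saddle with positive probability \cite{nlr}, and finding a local minimizer of a quadratic function on a polytope is NP-hard \cite{az}. One can reach the classical condition by global search or by solving NP-hard subproblems, so the question concerns local methods with ordinary iterations.

We answer it, in the almost sure sense, with the projected stochastic gradient method
\begin{equation}\label{method}
x_{k+1}\in P_\Omega\big(x_k-\alpha_k(\nabla f(x_k)+\xi_k)\big),\qquad k\ge k_0,\quad x_{k_0}\in\Omega .
\end{equation}
Here $P_\Omega$ is the Euclidean projection, and the noise $\xi_k$ may come from sampling or be added on purpose. The method uses neither Hessians nor multiplier estimates. Suppose that $\Omega$ is compact, that the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds on $\Omega$, and that the noise is bounded, centered and nondegenerate. We prove the following.
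\begin{enumerate}
\item If $\alpha_k=(\log\log\log k)/k$, then almost surely any accumulation point satisfying a local Polyak-\L ojasiewicz inequality is the limit of the sequence and a local minimizer. The same holds for $\alpha_k=c/k$ when $c$ exceeds the modulus of the inequality (Theorem \ref{fast}). Thus a single step rule gives convergence to a local minimizer on every quadratic program over a polytope (Corollary \ref{qp}).
\item If the data are analytic and $\alpha_k=c(\log k)^{-\beta}$ with $1<\beta<2$, then almost surely every accumulation point is a local minimizer (Theorem \ref{slow}).
\item The threshold for $c$ in the first result cannot be lowered, the inequality cannot be dropped, and the steps cannot be replaced by $k^{-\gamma}$ with $1/2<\gamma<2/3$. The second result fails for all steps $k^{-\gamma}$, $0<\gamma\le1$ (Theorem \ref{negative}).
\end{enumerate}
Being local minimizers, the limit points in the first two results satisfy the classical condition. The results are asymptotic, so they do not conflict with \cite{mk,az}.

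Section 2 reviews the optimality conditions and the related literature. Section 3 proves the convergence results, Section 4 gives the counter-examples, and Section 5 lists some open questions.

\section{Second-order optimality conditions}

We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for a closed ball. For $x\in\Omega$, let $A(x)$ be the set of active inequalities, and let
$$N_\Omega(x):=\Big\{\sum_i\lambda_i\nabla h_i(x)+\sum_{j\in A(x)}\mu_j\nabla g_j(x):\ \mu\ge0\Big\}.$$
MFCQ holds at $x$ if such a combination vanishes only for $(\lambda,\mu)=0$. We put
$$\partial f_\Omega(x):=\nabla f(x)+N_\Omega(x),\qquad r(x):=\dist(0,\partial f_\Omega(x)).$$
The set of Karush-Kuhn-Tucker (KKT) points is $\K:=\{x\in\Omega:r(x)=0\}$.

For $x^*\in\K$, let $\Lambda(x^*)$ be the set of multipliers and $L$ the Lagrangian. The critical cone $C(x^*)$ consists of the $d$ with $\nabla f(x^*)^\T d=0$, $\nabla h_i(x^*)^\T d=0$ for all $i$, and $\nabla g_j(x^*)^\T d\le0$ for $j\in A(x^*)$. The critical subspace is $S(x^*):=C(x^*)\cap-C(x^*)$.

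\begin{definition}
Consider the inequality $d^\T\nabla^2_{xx}L(x^*,\lambda,\mu)d\ge0$ at $x^*\in\K$.
\begin{enumerate}
\item The {\it basic} second-order condition (BSOC) holds if each $d\in C(x^*)$ satisfies it for some $(\lambda,\mu)\in\Lambda(x^*)$.
\item The {\it strong} condition (SSOC) holds if one multiplier works for all $d\in C(x^*)$.
\item The {\it weak} condition (WSOC) holds if one multiplier works for all $d\in S(x^*)$.
\end{enumerate}
\end{definition}

\begin{theorem}[\cite{bs,masc}]\label{known}
Let $x^*$ be a local minimizer satisfying MFCQ. Then BSOC holds. If the gradients of the active constraints are linearly independent, then SSOC holds. If their rank increases by at most one near $x^*$, then WSOC holds.
\end{theorem}

The last statement was conjectured in \cite{ams}, proved under a smooth singular value decomposition in \cite{bhrv}, and proved in full by Mascarenhas \cite{masc}. The recent paper \cite{ahrs} weakens MFCQ in it. The convergence result in \cite{ahrs}, for an augmented Lagrangian method, again concerns WSOC.

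Pemantle \cite{pem} showed that stochastic approximation avoids linearly unstable equilibria. The extensions to constrained and nonsmooth problems in \cite{ddj,bhs,qmmz} are the results closest to ours. They assume an active manifold along which the objective has negative curvature. For \eqref{problem} with linearly independent gradients, this amounts to strict complementarity and the failure of WSOC, so that $C(x^*)=S(x^*)$. Convergence to local minimizers is then obtained for generic problems. Saddle avoidance without strict complementarity is studied in \cite{sparse} for a perturbed method in sparse optimization. Here the problem is fixed, the critical cone may be pointed, and $\Lambda(x^*)$ may be any polytope.

Our first result uses the following two-sided inequality.

\begin{definition}
We call $x^*\in\K$ a {\it Polyak-\L ojasiewicz (PL) point with modulus} $\eta\ge0$ if there is $\eta'>0$ such that
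\begin{equation}\label{pl}
-\eta' r(x)^2\le f(x)-f(x^*)\le\eta\, r(x)^2\qquad\mbox{for all $x\in\Omega$ near $x^*$.}
\end{equation}
\end{definition}

A PL point may be a saddle, and it need not be isolated in $\K$. The two standard sources of PL points are the following; see \cite{lt,lp}.

\begin{lemma}\label{sources}
\begin{enumerate}
\item[(a)] Let $f$ be quadratic and $\Omega$ a polytope. Let $\lambda_+\in(0,\infty]$ be the least positive eigenvalue among the restrictions of the form $\nabla^2f$ to the direction spaces of the faces of $\Omega$. Then every KKT point is a PL point with modulus $1/(2\lambda_+)$.
\item[(b)] Let $\Omega$ be compact and satisfy MFCQ everywhere. If $f$ is constant on $\K$ near $x^*\in\K$ and $\dist(x,\K)=O(r(x))$ on $\Omega$ near $x^*$, then $x^*$ is a PL point.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A feasible $x$ near $x^*$ lies in the relative interior of a face containing $x^*$. Let $\Pi$ be the orthogonal projection onto the direction space of that face. Then $r(x)\ge|\Pi\nabla f(x)|$. If $\Pi\nabla f(x^*)=0$, put $H=\Pi\nabla^2f\,\Pi$ and $d=x-x^*$. Then $f(x)-f(x^*)=\frac12d^\T Hd$ and $r(x)\ge|Hd|$, which gives \eqref{pl}. If $\Pi\nabla f(x^*)\ne0$, then $r(x)$ is bounded away from zero, and \eqref{pl} holds near $x^*$ with any positive constants. (When $\lambda_+=\infty$, the statement is to be read as allowing any positive modulus.)

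(b) Apply inequality \eqref{weak} below, in both orders, to $x$ and a nearest point of $\K$.
\end{proof}

\section{The algorithm}

The following hypotheses hold throughout this section.

\begin{assumption}\label{ass}
\begin{enumerate}
\item $\Omega$ is nonempty and compact, and MFCQ holds at each of its points.
\item There is a filtration $(\F_k)$ for which $x_k$ and $\xi_{k-1}$ are $\F_k$-measurable. Writing $\E_k=\E[\,\cdot\mid\F_k]$, there are $b,\sigma>0$ with
$$\E_k\xi_k=0,\qquad|\xi_k|\le b,\qquad\E_k[\xi_k\xi_k^\T]\succeq\sigma^2I.$$
\item The steps $\alpha_k>0$ are deterministic, eventually nonincreasing, tend to zero and have infinite sum.
\end{enumerate}
\end{assumption}

Only large $k$ matter, so we take $\alpha_k\le1$ and nonincreasing. The letter $C$ denotes constants independent of $k$ and of the sample, which may change from line to line. Let $G$ and $\ell_f$ be positive Lipschitz constants of $f$ and $\nabla f$ on a ball containing $\Omega$. Note that $r\le G$.

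We use two facts repeatedly. A nonnegative supermartingale starting at $Z$ reaches $t$ with probability at most $Z/t$. By L\'evy's zero-one law, $\PP(\mathcal B\mid\F_k)\to1$ almost surely on any event $\mathcal B$ determined by the sequence.

\begin{lemma}\label{basic}
There are $\rho,C_1>0$ such that, for all $x,y\in\Omega$ and $w\in\partial f_\Omega(y)$ with $|w|\le2G$,
\begin{align}
f(x)&\ge f(y)+w^\T(x-y)-\tfrac\rho2|x-y|^2,\label{weak}\\
|x_{k+1}-y|^2&\le|x_k-y-\alpha_k(w+\xi_k)|^2+C_1\alpha_k\big(|x_k-y|^2+\alpha_k^2\big).\label{key}
\end{align}
Moreover, $|x_{k+1}-x_k|\le2(G+b)\alpha_k$.
\end{lemma}
\begin{proof}
By MFCQ and compactness, the coefficients of any $v\in N_\Omega(y)$ are bounded by $C|v|$. Taylor's formula for the constraints then gives $\kappa>0$ with
\begin{equation}\label{normal}
v^\T(x-y)\le\kappa|v||x-y|^2\qquad(x,y\in\Omega,\ v\in N_\Omega(y)).
\end{equation}
Taking $v=w-\nabla f(y)$, we get \eqref{weak} with $\rho=\ell_f+6\kappa G$.

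The KKT conditions of the projection give $x_{k+1}=x_k-\alpha_k(\nabla f(x_k)+\xi_k+v')$ with $v'\in N_\Omega(x_{k+1})$. Since $x_k$ is feasible, $|v'|\le G+b$. This proves the last assertion. With $a=x_k-y-\alpha_k(w+\xi_k)$ we have
$$x_{k+1}-y=a-\alpha_k(\nabla f(x_k)-\nabla f(y))-\alpha_k(v'-v).$$
Take the inner product with $x_{k+1}-y$ and apply \eqref{normal} to $v$ and $v'$. This gives
$$|x_{k+1}-y|^2\le a^\T(x_{k+1}-y)+C\alpha_k(|x_k-y|^2+\alpha_k^2).$$
Since $2a^\T(x_{k+1}-y)\le|a|^2+|x_{k+1}-y|^2$, we obtain \eqref{key}.
\end{proof}

Inequality \eqref{key} compares the method with an unconstrained random walk, whichever constraints are active. It replaces the active manifold.

\begin{remark}\label{balls}
The rest of this section uses only feasibility and Lemma \ref{basic}. When $m=0$, one may therefore project onto the convex set $\{y:q_j(y)\le0\ \forall j\}$ of the moving balls method \cite{ast}, where
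$$q_j(y)=g_j(x_k)+\nabla g_j(x_k)^\T(y-x_k)+\tfrac{\ell_g}2|y-x_k|^2$$
and $\ell_g$ is a Lipschitz constant of the $\nabla g_j$ on a large ball. Indeed, the iterates remain feasible, and by MFCQ the multipliers defining $v'$ exist and are bounded for large $k$. For $y\in\Omega$ and active $j$, convexity gives $\nabla q_j(x_{k+1})^\T(y-x_{k+1})\le q_j(y)\le\ell_g|y-x_k|^2$. This replaces \eqref{normal} for $v'$. Each iteration is then a convex problem.
\end{remark}

Following Davis and Drusvyatskiy \cite{dd}, we measure progress by the Moreau envelope. For $0<\tau\le\tau_0:=\min\{1,1/(2\rho),1/C_1\}$ and $x\in\Omega$, let
$$e(x)=e_\tau(x):=\min_{y\in\Omega}\Big\{f(y)+\frac1{2\tau}|y-x|^2\Big\}\le f(x).$$
Let $\hat x$ be a minimizer, $w(x):=(x-\hat x)/\tau$ and $w_k:=w(x_k)$. Thus $e(x)=f(\hat x)+\frac\tau2|w(x)|^2$.

\begin{lemma}\label{envelope}
\begin{enumerate}
\item[(a)] The point $\hat x$ is unique, $w(x)\in\partial f_\Omega(\hat x)$ and $|w(x)|\le2G$. The maps $x\mapsto\hat x$ and $w$ are Lipschitz with constants $2$ and $3/\tau$. The zero set of $w$ is $\K$.
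\item[(b)] For $x,x'\in\Omega$ we have $e(x)\le e(x')+w(x')^\T(x-x')+\frac1{2\tau}|x-x'|^2$. Every local minimizer of $e$ on $\Omega$ lies in $\K$.
\item[(c)] There is $C_2=C_2(\tau)$ such that
\begin{equation}\label{descent}
e(x_{k+1})\le e(x_k)-(1-C_1\tau/2)\alpha_k|w_k|^2-\alpha_kw_k^\T\xi_k+C_2\alpha_k^2.
\end{equation}
With $\theta:=1/(2b^2)$ and any $a\ge\alpha_k$,
\begin{equation}\label{expo}
\E_k\exp\Big(\frac\theta a e(x_{k+1})\Big)\le\exp\Big(\frac\theta a\big(e(x_k)-\tfrac14\alpha_k|w_k|^2+C_2\alpha_k^2\big)\Big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The inclusion is the KKT condition at $\hat x$. The bound follows from $|x-\hat x|^2/(2\tau)\le f(x)-f(\hat x)\le G|x-\hat x|$. If two pairs $(y,w)$ and $(y',w')$ are as in Lemma \ref{basic}, adding two copies of \eqref{weak} gives
$$|(y+\tau w)-(y'+\tau w')|\ge(1-\tau\rho)|y-y'|\ge\tfrac12|y-y'|.$$
This yields uniqueness and the Lipschitz constants. If $w(x)=0$, then $x\in\K$. If $x\in\K$, comparing $(\hat x,w(x))$ with $(x,0)$ gives $\hat x=x$.

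(b) The right-hand side equals $f(\hat x')+|x-\hat x'|^2/(2\tau)$, which is at least $e(x)$. A local minimizer $x'$ of $e$ also minimizes this majorant locally. Hence $w=w(x')$ satisfies $-w\in N_\Omega(x')$. By \eqref{normal}, $\tau|w|^2=-w^\T(\hat x'-x')\le2G\kappa\tau^2|w|^2$. Since $2G\kappa\tau<1$, we get $w=0$.

(c) Use $e(x_{k+1})\le f(\hat x_k)+|x_{k+1}-\hat x_k|^2/(2\tau)$ and expand \eqref{key} with $y=\hat x_k$ and $w=w_k$. This gives \eqref{descent}. Hoeffding's inequality $\E_k\exp(-tw_k^\T\xi_k)\le\exp(t^2b^2|w_k|^2/2)$, with $t=\theta\alpha_k/a$, gives \eqref{expo}.
\end{proof}

Let $n(k)$ be the first index with $\sum_{j=k}^{n(k)-1}\alpha_j\ge1$. We call $[k,n(k)]$ a {\it window}. The next lemma is a standard first-order result.

\begin{lemma}\label{first}
Suppose that $\sum\alpha_k^2<\infty$, or that $\alpha_k\log k\to0$ and $f(\K)$ is finite. Then, almost surely, $e(x_k)$ converges and all accumulation points of $(x_k)$ lie in $\K$.
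\end{lemma}
\begin{proof}
In both cases $\alpha_k\log k\to0$. By the maximal Azuma inequality, the partial sums of $\alpha_jw_j^\T\xi_j$ over $[k,n(k)]$ exceed $\delta$ in modulus with probability at most $2\exp(-\delta^2/(C\alpha_k))$. This is summable. Hence, almost surely and uniformly for $k\le l\le n(k)$,
\begin{equation}\label{window}
e(x_l)\le e(x_k)-\frac12\sum_{j=k}^{l-1}\alpha_j|w_j|^2+o(1).
\end{equation}

In the first case the series $\sum\alpha_jw_j^\T\xi_j$ converges, so $e(x_k)$ converges by \eqref{descent}. In the second case, if $e(x_k)$ did not converge, it would cross upwards infinitely often an interval $[a,a']$ disjoint from $f(\K)$. On $\{a\le e\le a'\}$, $|w|$ is bounded away from zero. By \eqref{window}, during a late crossing each full window decreases $e$ and the last partial window adds $o(1)$. This is impossible.

Now \eqref{window} gives $\sum_{j=k}^{n(k)-1}\alpha_j|w_j|^2\to0$. As $|w_{j+1}-w_j|\le C\alpha_j$, we get $w_k\to0$.
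\end{proof}

The next lemma shows that the noise can carry the iterate to any nearby point with a small residual, on any face of $\Omega$.

\begin{lemma}\label{steer}
There are $\delta_0,C_3>0$ with the following property. Let $D\ge1$ and $a>0$ satisfy $D\sqrt a\le\delta_0$, and let $a/2\le\alpha_j\le a$ for all $j$ in $I=[k,k+\lceil1/a\rceil]$. Let $y\in\Omega$ satisfy $r(y)\le D\sqrt a$. Then, on the event $|x_k-y|\le D\sqrt a$,
$$\PP\big(|x_j-y|\le\sqrt a\mbox{ for some }j\in I\mid\F_k\big)\ge\exp(-C_3D^2).$$
\end{lemma}
\begin{proof}
Put $\varrho_j=|x_j-y|/\sqrt a$ and $Z_j=\varrho_j+(j-k)aD$. Stop at the first $j\ge k$ with $\varrho_j\le1$ or $Z_j\ge D+1$. This happens within $I$.

Before stopping we have $1<\varrho_j<D+1$. Let $u_j=(x_j-y)/|x_j-y|$. Combine \eqref{key}, where $|w|=r(y)$, with
$$|x_{j+1}-y|\le\frac{|x_{j+1}-y|^2+|x_j-y|^2}{2|x_j-y|}.$$
We obtain $Z_{j+1}\le Z_j-\alpha_ja^{-1/2}u_j^\T\xi_j+C'Da$ for a constant $C'\ge\sigma^2$.

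Let $\Gamma=24C'D/\sigma^2$, and choose $\delta_0$ so that $\Gamma b\sqrt a\le1$. Since $\exp t\ge1+t+t^2/3$ on $[-1,1]$,
$$\E_j\exp(\Gamma\alpha_ja^{-1/2}u_j^\T\xi_j)\ge1+\frac{\Gamma^2\sigma^2a}{12}\ge\exp\Big(\frac{\Gamma^2\sigma^2a}{24}\Big)=\exp(\Gamma C'Da).$$
So the stopped process $\exp(-\Gamma Z_j)$ is a submartingale with values in $[0,1]$. If $\pi$ is the conditional probability of stopping with $\varrho_j\le1$, then $\exp(-\Gamma D)\le\pi+\exp(-\Gamma(D+1))$. Thus $\pi\ge\frac12\exp(-\Gamma D)$.
\end{proof}

We can now prove the first main result. Its outline, escape followed by no return, is that of Pemantle \cite{pem}. The new point is a balance of scales. For steps close to $1/k$, the distance that the iterates still have to travel is almost as small as $\sqrt{\alpha_k}$, the scale of Lemma \ref{steer}. Hence the noise keeps exploring a full neighborhood of the future limit.

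\begin{theorem}\label{fast}
Let Assumption \ref{ass} hold, and let $\alpha_k=c_k/k$, where $c_k=\log\log\log k$ or $c_k\equiv c>0$. Then the following holds almost surely. If $(x_k)$ has an accumulation point that is a PL point with modulus $\eta<\lim c_k$, then the whole sequence converges to this point, and it is a local minimizer of \eqref{problem}. In particular, it satisfies BSOC.
\end{theorem}
\begin{proof}
If $c<1$, multiply $f$ and $\xi_k$ by $c$ and divide $\alpha_k$ by $c$. This preserves the iterates and the condition on $\eta$. So we may assume $c_k\ge1$. Put $s_k=c_k^2/k$. For large $k$,
$$\alpha_k\le s_k,\qquad0\le s_k-s_{k+1}\le\alpha_k^2,\qquad\sum_{j\ge k}\alpha_j^2\le2s_k,\qquad c_{2k}\le2^{1/8}c_k.$$

Fix a PL point $x^*$ with $\eta<\lim c_k$, normalize $f(x^*)=0$, and let \eqref{pl} hold on $\Omega\cap B(x^*,4\varepsilon)$. All KKT points in this ball have value $0$. Let $\mathcal A$ be the event that $(x_k)$ has an accumulation point in the interior of $B(x^*,\varepsilon)$. Countably many such interiors cover the PL points in question. It therefore suffices to prove that, almost surely on $\mathcal A$, the sequence converges to a local minimizer.

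Choose $\tau\le\tau_0/2$ and $\delta>0$ such that
$$\nu:=\frac{1-C_1\tau/2}{\eta+\tau/2}\quad\mbox{satisfies}\quad\nu c_k\ge1+\delta\quad\mbox{for large }k.$$
We use two envelopes, $e=e_\tau$ and $\tilde e=e_{2\tau}$. The symbols $\hat x$ and $w$ refer to $e$. Testing $\tilde e(x)$ with $\hat x$ gives $\tilde e\le e-\frac\tau4|w|^2$. By Lemma \ref{first}, both $e(x_k)$ and $\tilde e(x_k)$ tend to $0$ almost surely on $\mathcal A$.

\medskip\noindent{\it Step 1: no return from below.} Let $R=2C_2(2\tau)+1/\theta$. By \eqref{expo},
$$\exp\Big(\frac\theta{\alpha_k}\Big(\tilde e(x_j)+C_2(2\tau)\sum_{i\ge j}\alpha_i^2\Big)\Big),\qquad j\ge k,$$
is a supermartingale, and it tends to $1$ on $\mathcal A$. If $\tilde e(x_k)<-Rs_k$, it starts below $1/2$, so $\PP(\mathcal A\mid\F_k)\le1/2$. By L\'evy's law,
\begin{equation}\label{above}
\tilde e(x_k)\ge-Rs_k\quad\mbox{for all large $k$, almost surely on }\mathcal A.
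\end{equation}

\noindent{\it Step 2: a rate for the residual.} For large $K$, let $\zeta=\zeta_K$ be the first $k\ge K$ with $|x_k-x^*|>2\varepsilon$ or $\tilde e(x_k)<-Rs_k$. Put $Y_k=e(x_k)+Rs_k$. For $K\le k<\zeta$ we have $\hat x_k\in B(x^*,4\varepsilon)$ and $r(\hat x_k)\le|w_k|$. Hence
\begin{equation}\label{sandwich}
\tfrac\tau4|w_k|^2\le Y_k\le(\eta+\tau/2)|w_k|^2+Rs_k.
\end{equation}
By \eqref{descent} and the upper bound, $\E_kY_{k+1}\le(1-\nu\alpha_k)Y_k+C\alpha_ks_k$. By Lemma \ref{envelope}(a),(b) and the lower bound,
$$Y_{k+1}\ge\tfrac\tau4|w_k|^2-C\alpha_k|w_k|-C\alpha_k^2\ge-C\alpha_k^2.$$
Therefore $m_k:=\E_K[Y_k1_{\zeta>k}]$ satisfies $m_{k+1}\le(1-\nu\alpha_k)m_k+C'\alpha_ks_k$ for some constant $C'$.

Take $M$, independent of $K$, with $(\nu-C'/M)c_k\ge1$ for large $k$. Since $(1-1/k)s_k\le s_{k+1}$, induction gives
\begin{equation}\label{rate}
m_k\le m_K\pi_k+Ms_k,\qquad\pi_k:=\exp\Big(-\nu\sum_{j=K}^{k-1}\alpha_j\Big)\le\frac Kk.
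\end{equation}

\noindent{\it Step 3: the remaining displacement.} Fix $l$, and for $l\le j\le n(l)$ put $Q_j=|x_j-\hat x_l|^2+|w_l|^2+\alpha_l$. By \eqref{key}, $\E_jQ_{j+1}\le(1+C\alpha_j)Q_j$. Thus $\PP(\max_jQ_j\ge t\mid\F_l)\le CQ_l/t$, and integration gives $\E_l\max_j\sqrt{Q_j}\le C\sqrt{Q_l}$. It follows that
$$\E_l\max_{l\le j\le n(l)}|x_j-x_l|\le C(|w_l|+\sqrt{\alpha_l}).$$
After multiplication by $1_{\zeta>l}$, the $\E_K$-expectation is at most $C(\sqrt{m_K\pi_l}+\sqrt{s_l})$, by \eqref{sandwich} and \eqref{rate}.

We sum over $l=k,n(k),n(n(k)),\dots$. Along these indices $\pi_l$ decreases geometrically. At most $Cc_{2^ik}$ of them lie in $[2^ik,2^{i+1}k)$, so $\sum_l\sqrt{s_l}\le Cc_k^2/\sqrt k$. Hence, for $k\ge K$ and with $C$ independent of $K$,
\begin{equation}\label{travel}
\E_K\Big[1_{\zeta>k}\sup_{k\le j\le\zeta}|x_j-x_k|\Big]\le C\Big(\sqrt{|Y_K|K/k}+\frac{c_k^2}{\sqrt k}\Big).
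\end{equation}
In particular, $(x_k)$ converges almost surely on $\{\zeta=\infty\}$. Call its limit $x_\infty$.

\medskip\noindent{\it Step 4: capture.} Let $\mathcal A_l$ be the part of $\mathcal A$ on which $\tilde e(x_k)\ge-Rs_k$ for all $k\ge l$ and $|x_k-x^*|>2\varepsilon$ infinitely often. If $K\ge l$ and $|x_K-x^*|<\varepsilon$, then on $\mathcal A_l$ we have $\zeta_K<\infty$ and $|x_{\zeta_K}-x_K|>\varepsilon$. So \eqref{travel}, with $k=K$, gives
$$\PP(\mathcal A_l\mid\F_K)\le C\varepsilon^{-1}\big(\sqrt{|Y_K|}+c_K^2/\sqrt K\big).$$
On $\mathcal A_l$ this applies to infinitely many $K$, and the bound tends to zero. By L\'evy's law, $\PP(\mathcal A_l)=0$. Together with \eqref{above}, this shows that almost surely on $\mathcal A$ there is $K$ with $\zeta_K=\infty$.

Let $\mathcal N$ be the set of KKT points in $B(x^*,\varepsilon)$ that are not local minimizers. It remains to show, for each fixed large $K$, that $\pi:=\PP(\zeta=\infty,\ x_\infty\in\mathcal N)$ is zero.

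\medskip\noindent{\it Step 5: low points near $\mathcal N$.} Let $\bar x\in\mathcal N$ and $0<t\le\varepsilon$. Take $z\in\Omega$ with $|z-\bar x|\le t$ and $f(z)<0$. Let $y$ minimize $f+|\cdot-z|^2/(8\eta')$ on $\Omega\cap B(z,t)$. Then $f(y)<-|y-z|^2/(8\eta')$.

If $|y-z|<t$, then $r(y)\le|y-z|/(4\eta')$, and \eqref{pl} gives $f(y)\ge-|y-z|^2/(16\eta')$. This is a contradiction, so $|y-z|=t$. By Lemma \ref{envelope}(a), the point $\hat y$ satisfies
\begin{equation}\label{target}
|\hat y-\bar x|\le4t,\qquad r(\hat y)\le6t/\tau,\qquad f(\hat y)\le f(y)<-t^2/(8\eta').
\end{equation}

\noindent{\it Step 6: escape.} Suppose $\pi>0$, and put $t_k=M'c_k^2/\sqrt k$. By \eqref{travel} and Markov's inequality, we can fix $M'\ge1$ so large that, for all $k\ge K$,
$$\PP\big(\zeta>k,\ \dist(x_k,\mathcal N)\le t_k\big)\ge\frac\pi2\qquad\mbox{and}\qquad\frac{t_k^2}{8\eta'}\ge Rs_k+\frac{\alpha_k}{4\tau}.$$
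Take a finite $t_k$-net of $\mathcal N$, and for each of its points take a target $\hat y$ as in \eqref{target} with $t=t_k$. On the event just displayed, one of the targets is within $6t_k$ of $x_k$.

For large $k$, Lemma \ref{steer} applies with $a=\alpha_k$ and $D=6M'c_k^{3/2}/\tau$. So, with conditional probability at least $\exp(-Cc_k^3)$, some $j\in[k,2k]$ has $|x_j-\hat y|\le\sqrt{\alpha_k}$. Then
$$\tilde e(x_j)\le f(\hat y)+\frac{\alpha_k}{4\tau}<-Rs_k\le-Rs_j,$$
and hence $\zeta\le2k$. We conclude that $\PP(k<\zeta\le2k)\ge\frac\pi2\exp(-Cc_k^3)$.

For $k=2^i$ these events are disjoint. Since $c_{2^i}^3=o(\log i)$, their probabilities have infinite sum. This contradiction proves $\pi=0$.
\end{proof}

Every polytope has a description satisfying MFCQ, and \eqref{method} does not depend on the description. Lemmas \ref{sources}(a) and \ref{first} therefore give the following.

\begin{corollary}\label{qp}
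Let $f$ be quadratic, let $\Omega$ be a nonempty polytope, and let the noise be as in Assumption \ref{ass}. If $\alpha_k=(\log\log\log k)/k$, or $\alpha_k=c/k$ with $2c\lambda_+>1$, then from every starting point $(x_k)$ converges almost surely to a local minimizer.
\end{corollary}

This includes the example of Gould and Toint \cite{gt}, once upper bounds are added. The inequality $2c\lambda_+>1$ is the classical condition for the rate $k^{-1/2}$ in stochastic approximation \cite{chung}. Section 4 shows that, with constraints, it can also decide whether the limit is a minimizer.

Next we remove the PL inequality, at the price of slowly decreasing steps. The mechanism is familiar from simulated annealing \cite{kus,hks}: at these step sizes a set with no energy barrier around it cannot hold the process. We need a quantitative version for the projected method, which Lemma \ref{steer} provides.

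Suppose that $f$, $h$ and $g$ are analytic. Sets described by first-order formulas in polynomials and the restrictions of these functions to a compact box are called {\it definable}. We use two facts about them \cite{vdm,kp}.
\begin{itemize}
\item A definable set has finitely many connected components.
\item For a definable family of subsets of a compact set, there is $\ell$ such that any two points in the same component of a member are joined, within that member, by a path of length at most $\ell$.
\end{itemize}
By \eqref{weak}, $|f(x)-f(y)|\le\frac\rho2|x-y|^2$ on $\K$. Subdividing a path, we see that $f$ is constant on each component of $\K$. Hence $f(\K)$ is finite.

\begin{theorem}\label{slow}
Let Assumption \ref{ass} hold, let $f$, $h$ and $g$ be analytic, and let $\alpha_k=c(\log k)^{-\beta}$ with $c>0$ and $1<\beta<2$. Then, almost surely, every accumulation point of $(x_k)$ is a local minimizer of \eqref{problem}. In particular, it satisfies BSOC.
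\end{theorem}
\begin{proof}
Take $\tau=\tau_0$. The accumulation points form a connected set, so by Lemma \ref{first} they lie almost surely in one component of $\K$. Let $Z$ be a component containing a point that is not a local minimizer, and normalize $f=0$ on $Z$. Let $U$ be an open neighborhood of $Z$ in $\Omega$ whose closure meets no other component. It suffices to show, for each $K$, that
$$\mathcal B:=\{x_k\in U\mbox{ for all }k\ge K,\ e(x_k)\to0\}$$
has probability zero.

\medskip\noindent{\it Step 1: a connected set with an exit.} For small $t>0$, the set $Z_t:=\{x\in U:|w(x)|\le t\}$ is compact and is a union of components of $\{|w|\le t\}$. These components are finitely many, so each contains a local minimizer of $|w|$ on $\Omega$. The local minimum values of $|w|$ form a countable definable set, hence a finite one. So for small $t$ each component of $Z_t$ meets $Z$, and $Z_t$ is connected.

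Let $z_t$ minimize $e$ on $Z_t$. As $Z_t$ is a neighborhood of $Z$ in $\Omega$ and $e\le f$, we have $e(z_t)<0$. If $|w(z_t)|<t$, then $z_t$ would be a local minimizer of $e$. It would then lie in $Z$ by Lemma \ref{envelope}(b), where $e=0$. Hence $|w(z_t)|=t$.

\medskip\noindent{\it Step 2: no return.} Fix $M$ with $M^2\ge8C_2$ and $\theta(\tau M^2-1/\tau)\ge2$. For large $k$ put $a=\alpha_k$, $t=M\sqrt a$ and $z=z_t$. Suppose that $|x_j-\hat z|\le\sqrt a$ at some time $j\ge k$. Then
$$e(x_j)\le f(\hat z)+\frac a{2\tau}=e(z)-\frac{\tau t^2}2+\frac a{2\tau}\le e(z)-\frac a\theta.$$
On $\{x\in U:e(x)<e(z)\}$ we have $|w|>t$. By \eqref{expo}, the process $\exp(\theta(e(x_i)-e(z))/a)$, $i\ge j$, stopped on leaving this set, is a supermartingale. It starts below $1/2$, and on $\mathcal B$ it stops at a value of at least $1$. Thus $\PP(\mathcal B\mid\F_j)\le1/2$.

\medskip\noindent{\it Step 3: reaching the exit.} Take a finite $\sqrt a$-net of $Z_t$. Join each of its points to $z$ by a chain $y_0,\dots,y_N=z$ in $Z_t$ with $|y_{i+1}-y_i|\le\sqrt a$ and $N\le\ell/\sqrt a+1$. Then $r(\hat y_i)\le t$ and $|\hat y_{i+1}-\hat y_i|\le2\sqrt a$. If $x_k\in Z_t$, one of the chains has $|x_k-\hat y_0|\le(M+1)\sqrt a$.

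Apply Lemma \ref{steer} with $D=M+3$ to $\hat y_0,\dots,\hat y_N$ in turn, each time starting at the previous hitting time. With conditional probability at least $p_k:=\exp(-C/\sqrt{\alpha_k})$, the situation of Step 2 occurs within $n_k:=\lceil C\alpha_k^{-3/2}\rceil$ iterations. Since $\beta<2$, both $n_k$ and $1/p_k$ are $k^{o(1)}$.

\medskip\noindent{\it Step 4: counting the attempts.} Let $I_i=[2^i,2^{i+1})$, and sum \eqref{descent} over $I_i$. By Azuma's inequality, the martingale term is almost surely $O(2^{2i/3})$. So, for large $i$,
$$\sum_{k\in I_i}\alpha_k|w_k|^2\le3C_2\sum_{k\in I_i}\alpha_k^2.$$
The ratio of any two steps in $I_i$ tends to $1$. Let $H_i$ be the number of $k\in I_i$ with $x_k\in Z_{M\sqrt{\alpha_k}}$. Since $M^2\ge8C_2$, almost surely on $\mathcal B$ we have $H_i\ge2^{i-1}$ for large $i$.

For $K'\ge K$, let $\zeta$ be the first $j\ge K'$ with $\PP(\mathcal B\mid\F_j)\le1/2$. Steps 2 and 3 give, for large $k$,
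$$p_k\,\PP\big(\zeta>k,\ x_k\in Z_{M\sqrt{\alpha_k}}\big)\le\PP(k<\zeta\le k+n_k).$$
Summing over $I_i$, we get $\E[H_i1_{\zeta=\infty}]\le\max_{I_i}n_k/\min_{I_i}p_k=2^{o(i)}$. By Fatou's lemma, $\PP(\mathcal B,\ \zeta=\infty)=0$. By L\'evy's law, almost every sample in $\mathcal B$ has $\zeta=\infty$ for some $K'$. Hence $\PP(\mathcal B)=0$.
\end{proof}

By Theorem \ref{known}, the limit points in both theorems also satisfy SSOC under linear independence, and WSOC under the rank assumption of \cite{ams,bhrv}.

\section{The step sizes}

The usual requirements $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ are not enough for the conclusions above. The following counter-examples use box constraints and independent noise, uniformly distributed on $[-2,2]^n$.

\begin{theorem}\label{negative}
In each case below there is a polynomial problem on a box with the following properties. The origin is a KKT point with linearly independent active gradients at which BSOC fails. For a suitable starting point and all large $k_0$, the iterates converge to the origin with a probability that tends to $1$ as $k_0\to\infty$.
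\begin{enumerate}
\item[(a)] $\alpha_k=c/k$ with $0<c\le1/2$. The problem is quadratic with $\lambda_+=1$.
\item[(b)] $(\alpha_k)$ is nonincreasing, $\sum\alpha_k=\infty$, and $\sum\alpha_k^s<\infty$ for some integer $s$.
\item[(c)] $\alpha_k=k^{-\gamma}$ with $1/2<\gamma<2/3$. The origin is a PL point.
\end{enumerate}
In (a) and (b), any starting point in a fixed open subset of the box will do. In (c), the starting point depends on $k_0$.
\end{theorem}
\begin{proof}
The variables are $z\in[0,1]^q$, $y\in[0,1/6]$ and, in case (c) only, $v\in[0,1/q']^{q'}$. Let $S=\sum_iz_i$ and
$$f=\phi+yS-\tfrac12y^2,$$
where in the three cases
$$\phi=\tfrac12|z|^2,\qquad\phi=\frac{|z|^{2s+2}}{2s+2},\qquad\phi=\tfrac12|v|^2+\tfrac12|z|^2\sum_lv_l.$$
Thus $\nabla_z\phi=\omega z$, with $\omega=1$, $\omega=|z|^{2s}$ and $\omega=\sum_lv_l$, respectively. At the origin $\nabla f=0$, and the positive $y$-axis is a critical direction of negative curvature. So BSOC fails. We set $s=1$ in case (a) and $s=2$ in case (c).

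\medskip\noindent{\it A common estimate.} We show that the iterates stay where $u:=|z|^2-9y^2$ is positive. Put $V=u^{-s}$ and $\alpha=\alpha_k$. Unmarked quantities are evaluated at $x_k$. We claim that there are $q\ge4$ and $A$ such that, for small $\alpha$,
\begin{equation}\label{barrier}
\E_kV_{k+1}\le
\begin{cases}
V+\dfrac{sV}u\big(\alpha(2\omega|z|^2-20y^2)-\alpha^2\big)&\mbox{if }A\alpha\le u\le1/q,\\[2mm]
V+A\alpha&\mbox{if }u>1/q.
\end{cases}
\end{equation}
The second line holds because $u$ changes by $O(\alpha)$ in one step.

For the first line, note that $|z|^2\le1/2$, $0\le\omega\le1$ and $S\ge|z|\ge3y$. Hence
$$\nabla u^\T\nabla f=2\omega|z|^2-16yS+18y^2\le2\omega|z|^2-30y^2.$$
Let $d=\nabla f+\xi_k$ and $t_-=\max\{-t,0\}$. The upper bounds on $z$ are not reached in this step, and
\begin{equation}\label{clip}
\max\{z_i-\alpha d_i,0\}^2\ge z_i^2-2\alpha z_id_i+\alpha^2(d_i)_-^2.
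\end{equation}
Therefore $u_{k+1}\ge u+\Delta$, where
$$\Delta=-\alpha\nabla u^\T d+\alpha^2\sum_{i=1}^q(d_i)_-^2-9\alpha^2d_y^2.$$

Since $\partial f/\partial z_i\le1$, we have $\E_k(d_i)_-^2\ge1/12$. Also $d_y^2\le2q|z|^2+8\le10+18qy^2$. Writing $C_q$ for constants that depend on $q$, we have $|\nabla u|^2=4u+360y^2$ and $|\nabla u^\T\nabla f|\le2u+C_qy$. It follows that $|\Delta|\le C_q\alpha$ and
\begin{align*}
-\E_k\Delta&\le\alpha(2\omega|z|^2-30y^2)-\alpha^2(q/12-90)+C_q\alpha^2y^2,\\
\E_k\Delta^2&\le\alpha^2(40u+C_qy^2)+C_q\alpha^4.
\end{align*}
For large $A$ we have $|\Delta|\le u/2$, so $V_{k+1}\le V+(sV/u)(-\Delta+C_s\Delta^2/u)$, where $C_s$ depends only on $s$. Choose $q$ with $q/12\ge92+40C_s$, then $A$ large, and then $\alpha$ small. This gives \eqref{barrier}.

Let $T$ be the first $k$ with $u_k<A\alpha_k$. Up to and including time $T$, $u$ is positive. If $\E_kV_{k+1}\le V_k+\epsilon_k$ for $k<T$, with deterministic $\epsilon_k\ge0$, then $\alpha_k^sV_k+\sum_{j\ge k}\alpha_j^s\epsilon_j$, stopped at $T$, is a supermartingale. Hence
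\begin{equation}\label{exit}
\PP(T<\infty)\le A^s\Big(\alpha_{k_0}^sV_{k_0}+\sum_{k\ge k_0}\alpha_k^s\epsilon_k\Big).
\end{equation}

\noindent{\it Cases (a) and (b).} Start at any fixed point with $u>0$. If $z_i>0$, then $\partial f/\partial z_i>0$. So the origin is the only KKT point with $u\ge0$. By Lemma \ref{first}, it is enough to show that $\PP(T<\infty)\to0$.

In (a), \eqref{barrier} gives $\E_k(V_{k+1}+A/2)\le(1+1/k)(V_k+A/2)$. Thus $(V_k+A/2)/k$, stopped at $T$, is a supermartingale. At time $T$ it exceeds $1/(Ac)$, so $\PP(T<\infty)=O(1/k_0)$. The eigenvalues of the restricted Hessians belong to $\{\pm\sqrt{1+j}:0\le j\le q\}$, and $1$ occurs. Hence $\lambda_+=1$.

In (b), if $9y^2\le u$, then $\omega|z|^2\le(2u)^{s+1}$. Otherwise $2\omega|z|^2\le|z|^2\le18y^2$. So \eqref{exit} applies with $\epsilon_k=C\alpha_k$, and its right-hand side tends to $0$.

\medskip\noindent{\it Case (c).} Near the origin, $r$ bounds the norm of the vector of partial derivatives in the positive coordinates. This gives $0\le\phi\le r^2$. If $y>0$, it also gives $|S-y|\le r$ and $y\le r$; for the latter, use $\partial f/\partial z_i\ge y$ when $z\neq0$. So the origin is a PL point.

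Start with $y=0$, $v=0$ and $|z|^2=\sqrt{\alpha_{k_0}}$, and put $\beta_k=\sqrt{\alpha_k}\log k$. Each coordinate of $v$ satisfies $v_{k+1}\le\max\{(1-\alpha_k)v_k-\alpha_k\xi_k,0\}$, with the corresponding coordinate of the noise. By induction,
$$v_k\le\max_{k_0\le j\le k}\ \sum_{i=j}^{k-1}(-\xi_i)\,\alpha_i\prod_{l=i+1}^{k-1}(1-\alpha_l).$$
For large $k_0$ the squared weights add up to at most $\alpha_k$, because $(1-\alpha_k)^2\alpha_k+\alpha_k^2\le\alpha_{k+1}$. By Hoeffding's inequality, each sum exceeds $\beta_k$ with probability at most $\exp(-(\log k)^2/8)$. So, with probability tending to $1$, all coordinates of $v_k$ stay below $\beta_k$ for all $k$. We stop all processes if this fails.

Now $\omega\le q'\beta_k$, and the bracket in \eqref{barrier} is at most $2\alpha\omega u-\alpha^2$. It is positive only when $V<(2\omega/\alpha)^2$. Hence \eqref{exit} applies with $\alpha_k^2\epsilon_k=O(\alpha_k\beta_k^2)$, which is summable. So $u$ stays positive with probability tending to $1$.

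It remains to show that $z_k\to0$. Put $W=|z|^2-|v|^2$ and $R_k=k\alpha_k^2\to0$. As $\gamma<2/3$, we can fix an integer $t\ge2$ with $\sum(\beta_k/R_k)^t<\infty$. Suppose $2\beta_k\le W\le R_k$. For large $k$ we have $|v|^2\le W$ and
$$0\le\nabla W^\T\nabla f=\sum_lv_l(|z|^2-2v_l)+2yS\le C_q\sqrt W.$$
Applying \eqref{clip} to $v$, we get $W_{k+1}\le W+\Delta'$, where
$$\Delta'=-\alpha\nabla W^\T d+\alpha^2|d_z|^2-\alpha^2\sum_l(d_{v_l})_-^2.$$
For large $k$ we have $|\Delta'|\le W/2$, $\E_k\Delta'\le\alpha^2(9q-q'/12)$ and $\E_k\Delta'^2\le C_q\alpha^2W$. Choosing $q'$ large in terms of $q$ and $t$, we obtain
$$\E_k\max\{W_{k+1},0\}^t\le W^t(1-t\alpha^2/W)\le W^t(1-t/k)\le W^t(R_{k+1}/R_k)^t.$$
If instead $W<2\beta_k$, then $W_{k+1}\le3\beta_k$. Therefore
$$\Big(\frac{\max\{W_k,0\}}{R_k}\Big)^t+\sum_{j\ge k}\Big(\frac{3\beta_j}{R_{j+1}}\Big)^t$$
is a supermartingale until $W_k>R_k$. Its initial value tends to $0$ as $k_0\to\infty$. So, with probability tending to $1$, $W_k\le R_k$ for all $k$. Then $v_k\to0$, $z_k\to0$ and $y_k\le|z_k|/3\to0$.
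\end{proof}

Together with Corollary \ref{qp}, case (a) gives a quadratic program on which the steps $c/k$ guarantee a local minimizer, for all starting data, if and only if $c>1/2$.

\section{Final remarks}

An optimality condition can be attained by an algorithm that is unable to verify it. Under Assumption \ref{ass}, projected stochastic gradients reach the condition on the whole critical cone at PL points with nearly harmonic steps, and on all analytic problems with logarithmic steps. The constants in our proofs may be exponentially large, and the method provides no stopping certificate. For that purpose WSOC, as advocated in \cite{bhrv}, remains the natural test. Also, with nonlinear equality constraints each iteration needs a projection onto a nonconvex set.

Some questions remain open. We do not know which schedules between $(\log k)^{-2}$ and the powers $k^{-\gamma}$ work for all analytic problems, nor whether Theorem \ref{fast} holds for $\alpha_k=k^{-\gamma}$ with $2/3\le\gamma<1$. It would also be useful to have an analogue of \eqref{key} for infeasible methods, such as the augmented Lagrangian method.

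\end{document}
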